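# k-Means with Outliers in General Metrics: An Approximation Scheme When Only the Centers Are Low-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-means with $z$ outliers, one chooses $k$ centers and discards $z$ points so as to minimize the sum of squared distances from the remaining points to the centers. For unbounded $k$, the approximation schemes in the literature require the whole input to be low-dimensional, and they exceed either $k$ or $z$. We show that only the centers need to be low-dimensional, and that both budgets can be respected. For every fixed $D$ and $\gamma>0$, we give a deterministic polynomial-time algorithm for arbitrary metrics. It returns at most $k$ centers whose cost with $z$ outliers is at most $1+\gamma$ times that of every set of $k$ centers of doubling dimension at most $D$. Nothing is assumed about the inliers, the outliers or the other candidate centers. Under Gap-ETH, the exponent of the running time must be exponential in $D$. If the optimal centers and inliers together have doubling dimension at most $D$, we also obtain a 3-round MapReduce $(1+\gamma)$-approximation, whose local memory does not depend on the geometry of the outliers.

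## 1 Introduction

Center-based clustering summarizes a dataset by a few representative points. Its most common objective, k-means, is very sensitive to noise, because distances are squared. The standard remedy is to let the solution discard $z$ *outliers* and pay only for the remaining points, the *inliers* [CKMN01].

The problem has no polynomial-time approximation scheme (PTAS) in general metrics unless P = NP, so accurate algorithms rely on structure in the input. The usual assumption is that the dataset has small doubling dimension. For noisy data this is hard to justify. Outliers have no reason to lie on a low-dimensional set, and small perturbations can make even the inliers high-dimensional. The object most likely to be simple is the set of centers, which the algorithm does not know.

This paper shows that a low-dimensional set of centers is enough, for any number of outliers.

### 1.1 Related Work

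Without outliers, local search is a PTAS for k-means in doubling metrics [FRS19] and in fixed-dimensional Euclidean space [CKM19]. Near-linear-time schemes are given in [CFS21]. Driemel et al. [DHP+26] extend the latter, for k-median and facility location without outliers, to instances in which either the set of all points or the set of all candidate centers is doubling. In unbounded dimension, Euclidean k-means is APX-hard [ACKS15].

With outliers, the first constant factor for k-means in general metrics was $53.002+\gamma$ [KLS18], recently improved to $9+\gamma$ [Jia26]. In doubling metrics, ratio $1+\gamma$ is attained with $(1+\gamma)k$ centers [FKRS19] or with $(1+\gamma)z$ outliers [CFS21]; see also [CKSS26]. Friggstad et al. [FKRS19] show that ordinary multi-swap local search has an unbounded gap when both budgets are enforced.

In MapReduce, Dandolo, Pietracaprina and Pucci [DPP22] match any sequential ratio for the weighted problem up to an additive $O(\gamma)$. They use 3 rounds and local memory $O(\sqrt{n(k+z)}\,(c/\gamma)^{2D}\log^2 n)$, where $n$ is the number of points, $c$ is a constant and $D$ is the dimension of the entire dataset. For k-center, Ding, Yu and Wang [DYW19] proposed to assume low dimension of the inliers only.

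### 1.2 Our Contribution

Let $\mathrm{OPT}^D_{k,z}$ be the least cost, with $z$ outliers, of a set of at most $k$ candidate centers having doubling dimension at most $D$. Our main result is a deterministic algorithm that, given $D$ and $\gamma$, finds at most $k$ centers of cost at most $(1+\gamma)\mathrm{OPT}^D_{k,z}$ with exactly $z$ outliers (Theorem 1). It works in every metric and takes polynomial time for fixed $D$ and $\gamma$. The returned set need not be low-dimensional.

We derive two consequences. The first is a 3-round MapReduce $(1+\gamma)$-approximation that respects both budgets, when the optimal centers and inliers together have dimension at most $D$ (Theorem 2). For fixed $D$ and $\gamma$ its local memory is $O(\sqrt{n(k+z)}\log n)$. The second is a PTAS in Euclidean spaces of any dimension, when an optimal set of centers has bounded doubling dimension (Theorem 3).

The main difficulty arises only when outliers and a high-dimensional input occur together. One optimal center may serve many points that the current solution serves from as many different centers. Closing a few of these centers does not pay for opening the optimal one. Without outliers, the analysis can afford to close some of them more than once. With outliers, each of them may also hold many points that the optimum discards, and these points cannot be moved cheaply.

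We therefore run local search on a modified cost. Service at distances comparable with the outlier threshold passes through *portals*, and a portal pays a fee that grows with the number of earlier portals nearby. A doubling solution pays almost no fees, while the fees bound the number of centers that can cause the difficulty. To meet the outlier budget exactly, the search starts with too few inliers and maximizes the remaining cost allowance per missing inlier.

Several ingredients are adapted from earlier work. The sparsification, the pairing of centers, the random partition across scales and the balancing of swaps follow [FRS19]. Guessing expensive regions follows [LS16, KLS18]. Local search on a modified cost was used for k-median in [CGH+22], and our ratio rule is in the spirit of [Din67]. Concentrating inliers by exchanging them also appears in [Jia26]. Our MapReduce coreset is a simplification of the one in [DPP22].

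**Organization of the paper.** Section 2 gives the definitions. Section 3 presents and analyzes the scheme. Section 4 applies it to MapReduce and to Euclidean space. Section 5 discusses its limits, and Section 6 concludes.

## 2 Preliminaries

The input consists of a multiset $P$ of $n$ points and a set $F$ of candidate centers in a metric space with distance $d$, together with integers $k\ge1$ and $0\le z<n$. We put $N=n+|F|$ and count arithmetic operations at unit cost. An *$r$-net* of a set is a subset with pairwise distances greater than $r$ that has a point within distance $r$ of every point of the set.

| Notation | Meaning |
|---|---|
| $d(p,S)$ | $\min_{s\in S}d(p,s)$ |
| $\mathrm{cost}_z(P,S)$ | sum of the $n-z$ smallest values $d(p,S)^2$, $p\in P$ |
| $\mathrm{OPT}_{k,z}$ | minimum of $\mathrm{cost}_z(P,S)$ over $S\subseteq F$ with $1\le\lvert S\rvert\le k$ |
| $\mathrm{OPT}^D_{k,z}$ | the same minimum over sets $S$ of doubling dimension at most $D$ |
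| $(x)_+$ | $\max\{x,0\}$ |

**Doubling Dimension.** A set has doubling dimension at most $D$ if each of its balls is covered by $2^D$ of its balls of half the radius. We assume $D\ge1$. Iterating the definition gives the first fact below. The second is the padded decomposition theorem [GKL03, Fil19].

**Fact 1.** In a set of doubling dimension at most $D$, a subset with diameter at most $\Delta$ and pairwise distances greater than $r$, where $0<r\le\Delta$, has at most $(4\Delta/r)^D$ points.

**Fact 2.** There is an absolute constant $\kappa\ge1$ with the following property. For every $\Delta>0$, a finite set of doubling dimension at most $D$ has a random partition into clusters of diameter at most $\Delta$, such that each ball of radius $r$ meets more than one cluster with probability at most $\kappa Dr/\Delta$.

**Model of Computation.** We use MapReduce as in [DPP22]. In each round the data are distributed among reducers, which compute independently. A reducer can evaluate the distance between any two points that it stores. We measure the number of rounds and the local memory of a reducer.

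## 3 Approximation scheme for k-means with $z$ outliers

Fix a set $S^*$ attaining $\mathrm{OPT}^D_{k,z}$. Its $n-z$ nearest points are the *reference inliers*. Let $\epsilon\le 1/20$, and put
$$\eta=\epsilon^4,\qquad \xi=\epsilon^{11},\qquad \delta=\epsilon/\rho^2 .$$
Here $\rho=(D/\epsilon)^{O(D/\xi)}$ is an integer, specified in Subsection 3.3, that depends only on $D$ and $\epsilon$. All constants hidden in $O(\cdot)$ are absolute. Let $B$ satisfy $\mathrm{OPT}^D_{k,z}\le B\le(1+\epsilon)\mathrm{OPT}^D_{k,z}$.

### 3.1 Preprocessing

We first set aside the few parts of $S^*$ that carry much of its cost. For $o\in S^*$ and $r>0$, define the *shell*
$$\Sigma(o,r)=\{p\in P:\ d(p,o)\le r,\ d(p,S^*)\ge\eta r/8\}.$$
Start with $A=Q=\emptyset$. While some shell $\Sigma(o,r)$ contains reference inliers outside $Q$ of total cost more than $\delta B$, do the following. Take an $(\epsilon\eta r/16)$-net $A'$ of the centers of $S^*$ within distance $2r$ of $o$, and add it to $A$. Then add to $Q$ the set
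$$Q'=\{p\in P:\ d(p,o)\le r,\ d(p,A')\ge\eta r/8\}\supseteq\Sigma(o,r).$$

There are at most $1/\delta$ iterations, and $|A'|\le(256/\epsilon^5)^D$ by Fact 1. For $p\in Q'$, the nearest center of $S^*$ lies within $2r$ of $o$. Hence $d(p,A')\le d(p,S^*)+(\epsilon/2)\,d(p,A')$, which gives $d(p,A')\le(1+\epsilon)\,d(p,S^*)$.

Let $t_Q$ be the number of reference inliers in $Q$. Let $P'=P\setminus Q$, let $I^*$ be the set of reference inliers in $P'$, and put $t=|I^*|$. Let $R$ be the largest value of $d(p,S^*)$ over $I^*$, with $R=0$ if $I^*$ is empty.

If $R=0$, add to $A$ up to $k-|A|$ further candidates, choosing those at which the most points of $P'$ lie. This serves at least $t$ points of $P'$ at no cost, so the total cost is at most $(1+\epsilon)^2B$. From now on we assume $R>0$ and rescale so that $R=1$.

Let $X$ be an $\epsilon^2$-net of $S^*$. For $p\in P'$, let $o(p)$ be the nearest point of $S^*$ if $d(p,S^*)\le\epsilon$, and the nearest point of $X$ otherwise. Put $b_p=d(p,o(p))$. Then $b_p\le(1+\epsilon)\,d(p,S^*)$, and $b_p>\epsilon$ implies $o(p)\in X$.

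Finally, add to $A$ every $o\in S^*$ such that the points $p\in I^*$ with $o(p)=o$ have $\sum b_p^2>\delta B$. There are at most $2/\delta$ such centers. We call the members of $A$ *anchors*, and put $Y=S^*\setminus A$ and $k'=|Y|$. Let $c_Q$ be the cost of serving from $A$ the $t_Q$ points of $Q$ nearest to $A$.

**Lemma 1.** The tuple $(A,Q,t_Q,R,k',B)$ can be chosen from a list of $N^{(D/\epsilon)^{O(D/\xi)}}$ tuples that can be enumerated without knowing $S^*$. Moreover:

- **(B1)** $d(p,S^*)\le1$ on $I^*$ and $d(p,S^*)\ge1$ on $P'\setminus I^*$. Also $c_Q+\sum_{p\in I^*}b_p^2\le(1+\epsilon)^2B$.
- **(B2)** The points of $I^*$ in any one shell have $\sum b_p^2\le2\delta B$. In particular, $b_p^2\le2\delta B$ for every $p\in I^*$.
- **(B3)** For each $o\in Y$, the points $p\in I^*$ with $o(p)=o$ have $\sum b_p^2\le\delta B$.

*Proof.* The three properties hold by construction. Each set $Q'$ is determined by $o$, $A'$ and two distance thresholds, each with at most $n+1$ relevant values. The value $R$ is zero or an input distance. We may take $B=(1+\epsilon)^j d(p,f)^2$ for some $p\in P$, $f\in F$ and $0\le j\le\lceil\log_{1+\epsilon}n\rceil$. ∎

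### 3.2 Charged distances

For each $f\in F$ we add to the metric a *lifted* copy of $f$, attached to $f$ by a pendant edge of length $\epsilon^2$. The original candidates are called *plain*. Define
$$g(x)=\max\bigl\{x,\ \min\{1/\epsilon,\ (x-\epsilon)/\epsilon^2\}\bigr\}.$$
This function is nondecreasing and $\epsilon^{-2}$-Lipschitz, and $x\le g(x)\le x/\epsilon^2$. It equals $x$ when $x\le\epsilon$ or $x\ge1/\epsilon$, and it is at least $1/\epsilon$ when $x\ge2\epsilon$.

Put $K=\lceil(64/\epsilon^3)^D/\epsilon\rceil$. By Fact 1, every ball of radius $8/\epsilon$ contains at most $\epsilon K$ points of $X$.

A *state* is a triple $(L,\Pi,I)$, where:

- $L$ is a multiset of exactly $k'$ plain or lifted centers;
- $\Pi$ is an ordered list of distinct points of $F$, called *portals*;
- $I\subseteq P'$ is the current set of inliers.

The *open* centers are the members of $L$ and the anchors. Members of $L$, $A$ and $Y$ are treated as distinct objects even when their locations coincide. Portals do not count as centers. The *rank* of a portal $x$ is the number of portals that precede it in $\Pi$ and lie within distance $8/\epsilon$ of it.

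A point $p$ can reach an open center $\ell$ by two kinds of route.

1. A *direct* route is charged $g(d(p,\ell))$ if $\ell$ is a plain member of $L$. It is charged $d(p,\ell)$ if $\ell$ is lifted or is an anchor.
2. A route *through a portal* $x$ ends at the open center $\ell$ nearest to $x$, with ties broken by a fixed rule. It is charged
$$\max\{\epsilon,\ d(p,x)+d(x,\ell)\}+\epsilon\cdot\mathrm{rank}(x)/K .$$
The last term is the *fee* of $x$.

The *charged distance* $a_p$ is the least charge of a route from $p$. We fix a cheapest route and call its end $\ell(p)$ the *server* of $p$. Note that $d(p,\ell(p))\le a_p\le g(d(p,\ell'))$ for every open $\ell'$.

The *cost* of the state is $c=c_Q+\sum_{p\in I}a_p^2$, and its *deficit* is $u=t-|I|$. A *neighbor* of the state is obtained by replacing at most $4\rho^2$ members of $L$, putting at most $4\rho^2$ points of $F$ at the front of $\Pi$ (deleting their old occurrences), and choosing any new set $I$.

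### 3.3 The exchange lemma

**Lemma 2.** There is an absolute constant $C_0\ge2$ such that every state with cost $c\le2B$ and deficit $u\geq 1$ has $m\le2N$ neighbors whose costs $c_j$ and deficits $u_j$ satisfy

1. $\sum_j(u_j-u)=-u$;
2. $\sum_j(c_j-c)\le B-c+C_0\epsilon B$;
3. $c_j\le c+C_0\epsilon B$ for every $j$.

The proof takes the rest of this subsection. Its constructions are used only in the analysis.

Fix the state $(L,\Pi,I)$. From now on, the points *served* by a center are the points of $I$ that have it as server. Define the *scale* of a center by $s_o=d(o,L\cup A)$ for $o\in S^*$, and by $s_\ell=d(\ell,S^*)$ for $\ell\in L$. For $o\in S^*$, let $\nu(o)$ be a fixed nearest open center.

#### Step 1: choosing the target inliers

The *core* of $\ell\in L$ is the set of points it serves at true distance less than $2\epsilon$. Call $\ell$ *split* if its core contains both a point of $I^*$ and a point outside $I^*$. By (B1), a split center has $|s_\ell-1|<2\epsilon$. Its core points therefore have $d(p,S^*)>1-4\epsilon$ and $1-4\epsilon<b_p<1+5\epsilon$.

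Divide the split centers into classes according to their nearest point of $X$. In each class, replace the points of $I^*$ that lie in the cores by equally many core points, filling the cores one after another. Let $H$ be the resulting set. Then $|H|=t$ and $H\setminus I=I^*\setminus I$. Also $b_p\le2$ on $H$, and
$$c_Q+\sum_{p\in H}b_p^2\le(1+O(\epsilon))B. \tag{1}$$

From now on "split" refers to $H$ in place of $I^*$. Each class contains at most one split center, and there are no other split centers.

The cores in the class of $x\in X$ lie in $\Sigma(x,2)$, and their points have $1/2\le b_p\le2$. By (B2), they contain at most $8\delta B$ points of $I^*$. Consequently,
$$\text{the points of }H\setminus I^*\text{ served by any one center have }\textstyle\sum b_p^2\le32\delta B. \tag{2}$$

Let $w_p$ be $a_p+b_p$ on $I\cap H$, $a_p$ on $I\setminus H$, and $b_p$ on $H\setminus I$. Then $\sum_pw_p^2=O(B)$. For $p\in I\cap H$ with server $\ell\in L$, both $s_\ell$ and $s_{o(p)}$ are at most $w_p$. We call such a point

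- *far* if $a_p\ge1/\epsilon$;
- *trailing* if it is not far and $s_\ell\le\eta w_p$;
- *critical* otherwise.

A critical point satisfies
$$\eta w_p<s_\ell\le w_p\le2/\epsilon. \tag{3}$$

#### Step 2: backup centers

Start with $\bar S=A$ and scan $Y$. Add $o$ to $\bar S$ if all current members are farther than $\eta s_o$ from it. Every $o\in S^*$ then has a representative $\bar o\in\bar S$ with $d(o,\bar o)\le\eta s_o$, and hence $s_{\bar o}\le(1+\eta)s_o$.

Next scan $\bar S$ by nondecreasing scale, anchors first. Make $o$ a *leader* if all earlier leaders are farther than $2s_o$ from it. Every member of $\bar S$ of scale zero is a leader. A leader $o\notin A$ has $\nu(o)\in L$, and we call $\nu(o)$ its *partner*. Distinct leaders have distinct partners, by the triangle inequality.

A set of centers is *safe* if it contains $A$ and, for every leader outside $A$, contains that leader or its partner.

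**Claim 1.** If $S$ is safe, then $d(o,S)\le3s_o$ for $o\in\bar S$, and $d(\ell,S)\le5s_\ell$ for $\ell\in L$. If $\ell$ is the partner of $o$, then $s_\ell\le s_o\le4s_\ell$.

*Proof.* Each $o\in\bar S$ is within $2s_o$ of a leader of scale at most $s_o$. This gives the first bound.

Apply the same observation to the representative of the point of $S^*$ nearest to $\ell$. We obtain a leader $o'$ with $d(\ell,o')\le3(1+\eta)s_\ell$ and $s_{o'}\le(1+\eta)s_\ell$. This gives the second bound.

If $\ell$ is the partner of $o$, then $s_\ell\le d(\ell,o)=s_o$. If $s_o>4s_\ell$, then $o'$ precedes $o$ and $d(o,o')\le s_o+4s_\ell<2s_o$. This contradicts the choice of $o$ as a leader. ∎

#### Step 3: random cells

Let $\Gamma=(2/\eta^2)^{1/\xi}$ and choose $\theta\in[0,1)$ uniformly. The intervals $[\Gamma^{j+\theta},\Gamma^{j+1+\theta})$, $j\in\mathbb Z$, are called *bands*. For a band with upper end $T$, partition $S^*$ by Fact 2 with $\Delta=3\kappa DT/(\eta\xi)$. A *cell* $U$ is a band together with one cluster of its partition.

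Let $\bar S_U$ consist of the members of $\bar S$ that lie in the cluster and have their scale in the band. Let $X_U$ consist of the points of $X$ in the cluster if the band meets $[\epsilon^5,2/\epsilon]$, and let it be empty otherwise. At most two bands meet this interval, so each point of $X$ lies in at most two sets $X_U$.

The points of $\bar S_U$ are more than $\eta T/\Gamma$ apart. If $X_U\neq\emptyset$, then $T\le2\Gamma/\epsilon$. Fact 1 therefore gives
$$|\bar S_U|+|X_U|\le h:=\Bigl\lceil2\bigl(24\kappa D\Gamma/(\eta^2\xi)\bigr)^D\Bigr\rceil .$$

A center $\ell\in L$ with $s_\ell>0$ is *good, with cell $U$*, if two conditions hold:

- the band of $U$ contains $[\eta s_\ell,2s_\ell/\eta]$;
- the cluster of $U$ contains all points of $S^*$ within distance $2s_\ell/\eta$ of $\ell$.

No band satisfies the first condition with probability at most $\xi$. For the second condition, apply Fact 2 to the ball of radius $3s_\ell/\eta$ around the point of $S^*$ nearest to $\ell$. Altogether, $\ell$ fails to be good with probability at most $2\xi$.

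By (3), we have the following property.

> **(∗)** Suppose $\ell$ is good with cell $U$ and serves a critical point $p$ with $w_p\ge\epsilon$. Then $X_U$ contains every point of $X$ within $2s_\ell/\eta$ of $\ell$. In particular, it contains the point of $X$ nearest to $\ell$, which is within $s_\ell+\epsilon^2$ of $\ell$.

#### Step 4: residents and satellites

A center $\ell\in L$ is a *resident* of $U$ if it is the partner of a leader in $\bar S_U$. It is also a resident of $U$ if it is good with cell $U$ and one of the following holds:

- **(R1)** $\ell=\nu(o)$ for some $o\in\bar S_U$;
- **(R2)** $\ell$ is split and serves a critical point;
- **(R3)** $\ell$ serves a critical point through a portal.

By Claim 1, the leader of a good partner belongs to $\bar S_U$ for the partner's own cell $U$. So no center is a resident of two cells.

A *satellite* of $U$ is a good center with cell $U$ that serves a critical point and is not a resident.

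**Claim 2.** A cell $U$ has at most $|\bar S_U|+|X_U|(K/\epsilon^2+2)$ residents. If $\ell$ is a satellite, every point $p$ that it serves satisfies $s_\ell\le2\epsilon^{-3}w_p$.

*Proof.* Partners and centers of type (R1) number at most $|\bar S_U|$ in total. A split center has scale greater than $\epsilon$, so by (∗) the class of a center of type (R2) is indexed by a point of $X_U$. Hence there are at most $|X_U|$ centers of type (R2).

Let $\ell$ be of type (R3), with critical point $p$ and portal $x$. Since $\epsilon\le a_p<1/\epsilon$, we have $\mathrm{rank}(x)<K/\epsilon^2$ and $d(x,\ell)<1/\epsilon$. By (∗) and (3), $x$ lies within $4/\epsilon$ of a point of $X_U$.

The portals within $4/\epsilon$ of a given point are within $8/\epsilon$ of one another. The $i$-th of them in $\Pi$ thus has rank at least $i-1$, and at most $K/\epsilon^2+1$ of them have rank below $K/\epsilon^2$. Each portal leads to a single center. This proves the first statement.

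Now let $\ell$ be a satellite, so that $s_\ell\le2/\epsilon$. The second statement is clear if $p\in H$ or $a_p\ge\epsilon^2$. Otherwise $d(p,\ell)<\epsilon^2$, so $\ell$ is plain and its core contains a point outside $H$. A critical point of $\ell$ uses a direct route charged less than $1/\epsilon$, so it also lies in the core. Then $\ell$ is split and is a resident by (R2), a contradiction. ∎

The *weight* of a satellite is the sum of $w_p^2$ over the points it serves. Put $\beta=\lceil h/\xi\rceil$.

Suppose that $U$ has $M>\beta$ satellites. The $|\bar S_U|+|X_U|$ lightest of them form its *reserve* $E_U$. The others are divided into at most $2M/\beta$ *batches* of size at most $\beta$. Thus
$$(\text{number of batches of }U)\cdot\mathrm{weight}(E_U)\le2\xi\cdot\mathrm{weight}(\text{satellites of }U). \tag{4}$$
A cell with at most $\beta$ satellites has no reserve and no batches.

#### Step 5: the neighbors

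Partition the disjoint union of $Y$, $L$ and $P'$ into the following *units*, ignoring empty ones:

- for each cell $U$, a *main unit*, consisting of $\bar S_U$, the residents of $U$, and the satellites of $U$ that are in no batch;
- the batches;
- the pair $\{o,\nu(o)\}$ for each leader $o\in Y$ of scale zero;
- a singleton for each remaining center and for each point of $P'$.

By Claim 2, every unit has size at most
$$\rho:=\lceil h(K/\epsilon^2+2)\rceil+\beta=(D/\epsilon)^{O(D/\xi)} .$$

The *balance* of a unit is its number of members of $Y$ minus its number of members of $L$. The balances lie in $[-\rho,\rho]$ and sum to zero. List the units, taking one of nonnegative balance when the running sum is at most zero, and one of negative balance otherwise. The running sums stay in $(-\rho,\rho]$, so some block of at most $2\rho$ consecutive units has balance zero.

Removing this block and repeating, we partition the units into *groups* of balance zero, each with at most $2\rho$ units. There are at most $n+2k'\le2N$ groups.

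For $p\in H$, let $\mathrm{in}(p)$ be the group containing $o(p)$. If $o(p)$ is an anchor, let it be the group containing $p$. For $p\in I$, define $\mathrm{out}(p)$ in the same way from $\ell(p)$.

Each group $G$ defines a neighbor as follows.

1. Close the members of $L$ in $G$, and open the members of $Y$ in $G$ as plain centers.
2. Put at the front of $\Pi$ the points of $X\cap Y$ that belong to $G$, and the set $X_U$ for each cell $U$ whose main unit is in $G$.
3. For each cell $U$ that has a batch in $G$ but whose main unit is not in $G$, close $E_U$. In its place, open $\bar S_U$ and the lifted copies of the points of $X_U$. We say that $G$ *borrows* the centers of $E_U$.
4. Add to $I$ the points $p\in H\setminus I$ with $\mathrm{in}(p)=G$. Remove the points $p\in I\setminus H$ with $\mathrm{out}(p)=G$.

The number of centers is unchanged. At most $4\rho^2$ centers are replaced, and at most $4\rho^2$ portals are moved. The new open set is safe, because each partner shares a unit with its leader and belongs to no reserve.

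Each point of $H\setminus I$ is added by exactly one group, and each point of $I\setminus H$ is removed by exactly one group. This proves part 1 of Lemma 2.

#### Step 6: the new charged distances

Let $a^G_p$ be the charged distance of $p$ in the neighbor defined by $G$. Only points of $X$ are moved to the front of $\Pi$, so a moved portal has rank at most $\epsilon K$ and fee at most $\epsilon^2$.

Suppose $p\in I$ is routed through a portal $x$. Let $\phi_G(p)$ be $\epsilon/K$ times the number of points within $8/\epsilon$ of $x$ that $G$ moves. The fee of $x$ rises by at most $\phi_G(p)$. For a direct route, put $\phi_G(p)=0$. Each point of $X$ is moved by at most three groups, and a route through a portal is charged at least $\epsilon$. Therefore
$$\sum_G\phi_G(p)\le3\epsilon a_p. \tag{5}$$

A critical point is *unlucky* if its server is not good. A far point $p$ is *unlucky* if $\nu(\overline{o(p)})$ belongs to $L$, has positive scale and is not good. No other point is unlucky. Each point is unlucky with probability at most $2\xi$.

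**Claim 3.** The following bounds hold.

- **(a)** If $p\in I$ and its server stays open, then $a^G_p\le a_p+\phi_G(p)$.
- **(b)** If $p\in H$ and $G=\mathrm{in}(p)$, then $a^G_p\le(1+\epsilon)b_p$.
- **(c)** If $p\in I$ has its server in $L$, and either $p\in H$ or the server is a satellite, then $a^G_p\le11\epsilon^{-5}w_p$.
- **(d)** Let $p\in I\cap H$ have its server in $L$, let $G=\mathrm{out}(p)$, and suppose $p$ is not unlucky. Then $a^G_p\le a_p+O(\epsilon)w_p$ if $p$ is far or trailing, and $a^G_p\le b_p+O(\epsilon)w_p$ if $p$ is critical.

*Proof.* Part (a) is immediate.

In (b), the center $o(p)$ is open. The direct route suffices if $o(p)$ is an anchor or $b_p\le\epsilon$. Otherwise $o(p)$ is also a moved portal, and $a^G_p\le b_p+\epsilon^2$.

For (c), Claim 1 gives $a^G_p\le\epsilon^{-2}(a_p+5s_{\ell(p)})$. We have $s_{\ell(p)}\le2\epsilon^{-3}w_p$, by Claim 2 or because $p\in H$.

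For (d), write $a,b,w$ for $a_p,b_p,w_p$, and put $\ell=\ell(p)$ and $v=\overline{o(p)}$. Then $d(o(p),v)\le\eta w$ and $s_v\le(1+\eta)w$.

*Far points.* We show that some open center lies within $(1+5\eta)s_v$ of $v$. Let $\ell'=\nu(v)$. The assertion is clear if $v\in A$ or if $\ell'$ stays open. It follows from Claim 1 if $s_{\ell'}\le\eta s_v$.

Otherwise $0<s_{\ell'}\le s_v=d(v,\ell')<s_{\ell'}/\eta$. As $p$ is not unlucky, $\ell'$ is good with some cell $U$, and $v\in\bar S_U$. By (R1), $\ell'$ is a resident. It is therefore closed only with the main unit of $U$, which opens $v$.

So $p$ has an open center within distance $a+2b+8\eta w$. Since $b\le2\le2\epsilon a$, this is at most $a+5\epsilon w$. As $g$ is nondecreasing and is the identity beyond $1/\epsilon$, we get $a^G_p\le a+5\epsilon w$.

*Trailing points.* Here $s_\ell\le2\eta/\epsilon<\epsilon^2$, so $\ell$ is plain. By Claim 1, some open center lies within $5\eta w$ of $\ell$. The charge of a direct route rises by at most $5\eta w/\epsilon^2=5\epsilon^2w$. The charge of a route through a portal rises by at most $5\eta w+\phi_G(p)$.

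*Critical points.* The server $\ell$ is good with some cell $U$, and it is a resident or a satellite. So $G$ contains the main unit of $U$ or a batch of $U$. In both cases $\bar S_U$ is open.

By (3), $s_v\le d(\ell,v)\le(1+\eta)w\le2s_\ell/\eta$. If $s_v\ge\eta s_\ell$, then $v\in\bar S_U$, so $v$ is open. Otherwise Claim 1 gives an open center within $3\eta w$ of $v$. Either way, some open center lies within $4\eta w$ of $o(p)$.

If $b\le\epsilon$, then $a^G_p\le g(b+4\eta w)\le b+4\epsilon^2w$. If $b>\epsilon$, then $o(p)\in X_U$ by (∗). Either $o(p)$ is a moved portal or its lifted copy is open. Hence $a^G_p\le b+4\eta w+\epsilon^2$, and $\epsilon^2\le\epsilon w$. ∎

#### Step 7: summing the changes

Let $\chi_G(p)$ be the change in the contribution of $p$ to the cost when we pass to the neighbor defined by $G$. We compare it with an ideal change $\mu_G(p)$, defined as the sum of those terms below that apply:

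- $b_p^2$, if $p\in H\setminus I$ and $G=\mathrm{in}(p)$;
- $-a_p^2$, if $p\in I\setminus H$ and $G=\mathrm{out}(p)$;
- $-(a_p^2-b_p^2)_+$, if $p\in I\cap H$ and $G=\mathrm{in}(p)$;
- $(b_p^2-a_p^2)_+$, if $p$ is critical and $G=\mathrm{out}(p)$.

Summing over groups and points, and using (1),
$$\sum_{G,p}\mu_G(p)\le\sum_{p\in H}b_p^2-\sum_{p\in I}a_p^2\le B-c+O(\epsilon)B. \tag{6}$$

Call $(\chi_G(p)-\mu_G(p))_+$ the *error* of $p$ in $G$. There are three cases.

- The group $G$ borrows the server of $p$, or $p$ is unlucky and $G=\mathrm{out}(p)$. Since $\mu_G(p)\ge-a_p^2$, the error is at most $(a^G_p)^2=O(\epsilon^{-10})w_p^2$, by (c).
- The first case does not apply, and $G$ is $\mathrm{in}(p)$ or $\mathrm{out}(p)$. The error is $O(\epsilon)w_p^2$ by (a), (b) and (d), where we take the smaller bound when two apply. It is zero if $p$ is removed from $I$.
- In all other groups, the error is zero for $p\notin I$, and at most $3a_p\phi_G(p)$ for $p\in I$. By (5), these errors sum to $O(\epsilon)w_p^2$.

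A reserve is borrowed at most once per batch of its cell. By (4) and the bound on the probability of being unlucky, the expected sum of all errors is
$$O(\epsilon+\xi\epsilon^{-10})\sum_pw_p^2=O(\epsilon)B .$$
Fix an outcome of the random choices for which the sum is $O(\epsilon)B$. Together with (6), this proves part 2 of Lemma 2.

For part 3, it remains to bound the positive terms of $\mu_G$ in a single group. The points of $H\setminus I=I^*\setminus I$ contribute at most $2\delta B$ per element of $G$, by (B2) and (B3).

The other positive terms come from critical points with $b_p>a_p$ whose server $\ell$ is in $G$. Let $o$ be the point of $S^*$ nearest to $\ell$. By (3),
$$d(p,o)\le a_p+s_\ell\le2s_\ell/\eta,\qquad d(p,S^*)\ge\frac{w_p}{2(1+\epsilon)}\ge\frac{s_\ell}4 .$$
So these points lie in $\Sigma(o,2s_\ell/\eta)$. By (B2) and (2), they contribute $O(\delta B)$ for each $\ell$.

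A group has at most $2\rho^2$ elements, so its positive terms total $O(\rho^2\delta B)=O(\epsilon)B$. Adding the errors proves part 3 and completes the proof of Lemma 2. ∎

### 3.4 Complete algorithm

Assume $2C_0\epsilon\le1$. The algorithm tries every tuple of Lemma 1 with $|A|+k'\le k$. Tuples with $R=0$ are handled as in Subsection 3.1. For each other tuple, it sets $B'=(1+2C_0\epsilon)B$ and proceeds as follows.

1. Start from an arbitrary $L$, with $\Pi$ and $I$ empty.
2. If some neighbor has deficit at most $0$ and cost at most $B'+C_0\epsilon B$, record its open centers, replacing lifted centers by their originals, and stop.
3. Otherwise, move to the neighbor of positive deficit that maximizes $(B'-c)/u$, where $c$ and $u$ are that neighbor's cost and deficit. Return to step 2.

A run is abandoned after $4N^2/\epsilon$ moves. The algorithm returns the recorded set of least true cost.

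**Theorem 1.** Given $D\ge1$, $\gamma\in(0,1)$ and an instance in an arbitrary metric, the algorithm, with $\epsilon=\Theta(\gamma)$, returns a set $S\subseteq F$ with $|S|\le k$ and
$$\mathrm{cost}_z(P,S)\le(1+\gamma)\,\mathrm{OPT}^D_{k,z}.$$
It is deterministic and runs in time $N^{(2D/\gamma)^{O(D/\gamma^{11})}}$.

*Proof.* Consider the correct tuple, with $R>0$. Let $\lambda=(B'-c)/u$ be the ratio of the current state. Initially $u=t\ge1$ and $c=c_Q\le B'$, so $\lambda\ge0$.

While $u\ge1$ and $\lambda\ge0$, we have $c\le B'\le2B$. Parts 1 and 2 of Lemma 2 then give
$$\sum_j\bigl[(c_j-c)+\lambda(u_j-u)\bigr]\le(1+C_0\epsilon)B-(c+\lambda u)=-C_0\epsilon B .$$
Hence some neighbor satisfies
$$c_j+\lambda u_j\le B'-\frac{C_0\epsilon B}{2N}.$$

If $u_j\le0$, then $c_j\le B'+C_0\epsilon B$ by part 3, and the run stops. If $u_j\ge1$, then
$$\frac{B'-c_j}{u_j}\ge\lambda+\frac{C_0\epsilon B}{2N^2}.$$
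The ratio never exceeds $2B$, so the run stops before it is abandoned.

The recorded set has at most $|A|+k'\le k$ centers. It serves $t_Q$ points of $Q$ and at least $t$ points of $P'$, so at least $n-z$ points in all. True distances are at most charged distances, and replacing lifted centers by their originals increases no distance. The true cost is therefore at most $(1+3C_0\epsilon)B$. This is at most $(1+\gamma)\mathrm{OPT}^D_{k,z}$ when $\epsilon$ is a small enough constant multiple of $\gamma$.

A neighbor has $N^{O(\rho^2)}$ choices of $(L,\Pi)$. For each choice, only the $n+1$ prefixes of $P'$ in order of charged distance need to be tried as $I$. With Lemma 1, this gives the running time. ∎

## 4 Instantiation in MapReduce and in Euclidean space

Both applications restrict the candidate centers. Moving each center to its nearest candidate can increase the doubling dimension, but a small modification avoids this.

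**Lemma 3.** Let $S$ be a finite subset of a set of doubling dimension at most $D$, and let $F$ be any nonempty finite set in the same metric space. There is $S'\subseteq F$ with $|S'|\le|S|$ and doubling dimension at most $6D$ such that $d(o,S')\le5\,d(o,F)$ for all $o\in S$.

*Proof.* Scan $S$ by nondecreasing $e_o=d(o,F)$. Keep $o$ if all points kept earlier are farther than $4e_o$ from it. Let $S'$ consist of a nearest candidate for each kept point. The distance bound follows at once.

Two kept points satisfy $e_o+e_{o'}<d(o,o')/2$, so passing to their candidates multiplies their distance by a factor between $1/2$ and $3/2$. An $(r/2)$-net of a ball of radius $r$ in $S'$ thus comes from points with pairwise distances in $(r/3,4r]$. By Fact 1, it has at most $48^D\le2^{6D}$ points. ∎

### 4.1 MapReduce algorithm

Let $F=P$ and $k+z<n$. We use a deterministic, linear-space, constant-factor algorithm for weighted k-means without outliers, such as single-swap local search [GT08]. Let $\epsilon$ be a small constant multiple of $\gamma$.

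**First Round.** Split $P$ evenly into $M=\lceil\sqrt{n/(k+z)}\,\rceil$ parts $P_i$. On each part, compute a solution with at most $k+z$ centers and no outliers, and weight each center by the size of its cluster. Let $C$ be the weighted union of these solutions, and let $V_1$ be the sum of their costs.

**Second Round.** The reducer of $P_i$ receives $C$ and the costs. It computes a solution $S_C$ for $C$ with at most $k+z$ centers, of cost $V_2$. This solution is the same in all reducers. Put $V=2V_1+2V_2$ and
$$r_p=\max\{\sqrt{V/n},\ d(p,S_C)\}.$$
The reducer repeatedly selects a remaining point $q\in P_i$ and removes every remaining $p$ with $d(p,q)\le\epsilon r_p$, setting $\pi(p)=q$.

**Third Round.** One reducer receives the set $T$ of selected points with their multiplicities. It applies Theorem 1 to the multiset $\tilde P=\{\pi(p):p\in P\}$, with candidate set $T$, dimension $6D$ and accuracy $\epsilon$.

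**Theorem 2.** Suppose the centers and inliers of some optimal solution together have doubling dimension at most $D$. The above deterministic 3-round algorithm returns at most $k$ centers $S$ with $\mathrm{cost}_z(P,S)\le(1+\gamma)\mathrm{OPT}_{k,z}$. Its local memory is
$$O\bigl(\sqrt{n(k+z)}\,(c/\gamma)^D\log n\bigr)$$
for an absolute constant $c$, plus a term depending only on $D$ and $\gamma$. Each reducer runs in polynomial time for fixed $D$ and $\gamma$. Only the third round needs to know $D$.

*Proof.* Write $\mathrm{OPT}$ for $\mathrm{OPT}_{k,z}$. Turning the optimal outliers into centers gives at most $k+z$ centers that serve all of $P$ at cost at most $\mathrm{OPT}$. Restricting the centers to the points being clustered loses a factor of at most 4. Hence $V_1=O(\mathrm{OPT})$ and $V_2=O(V_1+\mathrm{OPT})$. By the triangle inequality,
$$\sum_pd(p,S_C)^2\le V=O(\mathrm{OPT}),\qquad\sum_pr_p^2\le2V .$$

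By Minkowski's inequality, $\sqrt{\mathrm{cost}_z(P,S)}$ and $\sqrt{\mathrm{cost}_z(\tilde P,S)}$ differ by at most $\epsilon\sqrt{2V}$ for every $S$.

Lemma 3 gives a set $S'\subseteq T$ of at most $k$ centers and dimension at most $6D$, with $d(o,S')\le5\epsilon r_o$ for each optimal center $o$. An optimal inlier $p$ served by $o$ has $r_o\le r_p+d(p,o)$. Therefore
$$\sqrt{\mathrm{cost}_z(P,S')}\le(1+5\epsilon)\sqrt{\mathrm{OPT}}+5\epsilon\sqrt{2V}.$$
Theorem 1 now gives the ratio $1+O(\epsilon)$.

The first two rounds use memory $O(n/M+M(k+z))=O(\sqrt{n(k+z)})$. It remains to bound $|T|$. If $V=0$, each part selects at most $k+z$ points.

Otherwise, classify the selected optimal inliers by their part, their nearest center in $S_C$, and the dyadic interval $[r,2r)$ containing $r_p$. There are $O(\log n)$ intervals, since $\sqrt{V/n}\le r_p\le\sqrt V$. Within a class, pairwise distances lie in $(\epsilon r,4r]$, so the class has at most $(16/\epsilon)^D$ points by Fact 1. At most $z$ selected points are optimal outliers. Thus
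$$|T|\le z+O\bigl(M(k+z)(16/\epsilon)^D\log n\bigr).$$

In the third round, copies of a point have equal charged distances and are stored as multiplicities. Tuples and neighbors are enumerated one at a time. This takes $O(|T|)$ memory, plus a term depending only on $D$ and $\gamma$. ∎

### 4.2 Euclidean space

**Theorem 3.** Let $P$ lie in a Euclidean space of any dimension, and allow centers anywhere in that space. Suppose the centers of some optimal solution with $z$ outliers have doubling dimension at most $D$. For fixed $D$ and $\gamma$, a $(1+\gamma)$-approximation with at most $k$ centers and $z$ outliers can be computed in deterministic polynomial time.

*Proof.* Let $F$ be the set of means of all $j$-tuples of points of $P$, where $j=\lceil75/\gamma\rceil$.

Ignore optimal centers with empty clusters. Each other optimal center $o$ is the mean of its cluster; let $\sigma_o^2$ be the mean squared distance of the cluster to $o$. The mean of $j$ independent uniform samples from the cluster has expected squared distance $\sigma_o^2/j$ from $o$ [IKI94]. So $d(o,F)^2\le\sigma_o^2/j$.

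Lemma 3 gives $S'\subseteq F$ of dimension at most $6D$ with $d(o,S')^2\le\gamma\sigma_o^2/3$. Moving a center away from its cluster's mean by distance $x$ adds exactly $x^2$ per point to the cost. Hence $S'$ is a $(1+\gamma/3)$-approximation. Apply Theorem 1 with dimension $6D$ and accuracy $\gamma/3$. ∎

## 5 Limits of the approach

Known hardness results show that the exponential dependence on $D$ and the doubling hypothesis are both needed, even for $z=0$.

**Proposition 1.** Fix $\gamma>0$.

1. Under randomized Gap-ETH, no algorithm with running time $f(D)N^{o(2^D)}$ always finds $k$ centers of cost at most $(1+8/e-\gamma)\mathrm{OPT}^D_{k,0}$.
2. Let $\mathcal M$ be a class of metric spaces. Call a center set *admissible* if, up to scaling, it embeds in a member of $\mathcal M$ with distortion at most 4. If $\mathcal M$ has bounded doubling dimension, there is a PTAS relative to the best admissible set, for every $z$. Otherwise, ratio $1+8/e-\gamma$ relative to that set is NP-hard to attain.

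*Proof.* Under randomized Gap-ETH, metric k-means has no $(1+8/e-\gamma)$-approximation in time $f(k)N^{o(k)}$ [Man20]. Every set of $k$ centers has dimension at most $\lceil\log_2k\rceil$. This proves part 1.

If $\mathcal M$ has dimension at most $D$, admissible sets have dimension $O(D)$ by Fact 1, and Theorem 1 applies. Otherwise, the members of $\mathcal M$ contain arbitrarily large sets with pairwise distances in some range $(r/2,2r]$. Every equilateral set is then admissible.

Now use the standard reduction [JMS02]. For every $\zeta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all $n$ elements from those in which any $k$ sets cover at most a $1-1/e+\zeta$ fraction [Fei98]. Let the elements be the points and the sets be the candidates. Put an element at distance 1 from the sets containing it and at distance 3 from the others, and make all remaining distances 2. Every center set is equilateral. The optimum is $n$ in the first case and at least $(1+8/e-8\zeta)n$ in the second. ∎

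## 6 Conclusions

We have shown that k-means with outliers can be approximated within $1+\gamma$ in any metric, with neither budget exceeded, relative to every center set of bounded doubling dimension. The exponent of the running time is far too large for practical use. For fixed $\gamma$ it is $2^{O(D\log 2D)}$, against a conditional lower bound of order $2^D$.

Two questions remain open. The first is whether the centers need to be doubling only at scales up to a constant multiple of the largest inlier distance. The second is whether a constant-round MapReduce algorithm with sublinear local memory exists under the hypothesis of Theorem 1, since Theorem 2 also assumes low-dimensional inliers.
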